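\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for the Busemann hybrid projection-proximal point algorithm on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon for the Busemann hybrid projection-proximal point algorithm. The proof never differentiates a Busemann function, never computes the projection onto a horosphere, and does not split the error criterion into cases. It rests on the observation that a geodesic entering a horoball must cross its boundary. This yields one descent inequality, from which the whole theorem follows by summation. The same inequality gives convergence under the condition $\sum_k\mu_k^{-1}=+\infty$ on the proximal parameters, in place of $\sum_k\mu_k^{-2}=+\infty$, and an $O(1/N)$ bound for the best objective value when the parameters are bounded.

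\medskip
\noindent\textbf{keywords:} Hadamard manifolds, Busemann function, horosphere projection, proximal point algorithm, relative error
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M} f(p),
\end{equation}
for a convex and lower semicontinuous function $f\colon\M\to\R$ on a finite dimensional Hadamard manifold $\M$. We suppose that its solution set $S^*$ is nonempty and write $f^*$ for the optimal value.

The proximal point algorithm of Martinet~\cite{Martinet} and Rockafellar~\cite{Rockafellar} was carried over to Hadamard manifolds by Ferreira and Oliveira~\cite{FO}, and to Hadamard spaces by Ba\v{c}\'ak~\cite{Bacak2013}. In Hilbert spaces, Solodov and Svaiter~\cite{SS1999} showed that its subproblems may be solved with a fixed relative error, provided that each is followed by a projection onto a separating hyperplane.

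In nonpositive curvature, Busemann functions and their level sets, the horospheres, can stand in for affine functions and hyperplanes~\cite{CK,GLLN,LLN}. D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon~\cite{DFLU} used them to extend the method of~\cite{SS1999} to problem~\eqref{eq:problem}. Their main theorem gives a Fej\'er inequality for the iterates, and convergence to a solution when the proximal parameters satisfy $\sum_k\mu_k^{-2}=+\infty$. Our purpose is to prove that theorem more simply.

Subsection~\ref{sec:contrib} compares our argument with earlier ones. Section~\ref{sec:basics} lists the textbook facts that we take for granted. Section~\ref{sec:busemann} treats Busemann functions, and Section~\ref{sec:projection} the projection step. Section~\ref{sec:algorithm} recalls the algorithm and proves the theorem, and Section~\ref{sec:conclusions} concludes.

\subsection{Contributions and relation to the literature}\label{sec:contrib}

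The proof is simpler than that of~\cite{DFLU} in each of its three stages.
\begin{itemize}
\item \emph{Projection.} The descent lemma of~\cite{DFLU} depends on the differentiability of Busemann functions, a lemma on their gradient lines, an explicit formula for the projection, and the variational inequality for projections onto convex sets. We replace all four by an application of the intermediate value theorem (Lemma~\ref{le:projection}). It works for every convex $1$-Lipschitz function and gives a stronger inequality.

\item \emph{Relative error.} In~\cite{DFLU}, the two branches of the error criterion are examined separately for each of two residuals, and there are two descent inequalities. Here one estimate covers both branches and both residuals.

\item \emph{Passage to the limit.} Our descent inequality contains the objective gap, so lower semicontinuity produces an optimal cluster point. The classical subdifferential and limits of subgradient inequalities are not needed.
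\end{itemize}

Several ingredients come from earlier work. The plan of separating, projecting and using Fej\'er monotonicity is that of~\cite{SS1999,DFLU}. The inner product estimate~\eqref{eq:inner} is due to Solodov and Svaiter~\cite{SS2000}. Lemma~\ref{le:busemann} is known, see~\cite{CK,DFLU}. For a step along a geodesic ray, the inequality of Lemma~\ref{le:projection} appears in~\cite[proof of Theorem~6.2]{LLN} and, as a horospherical law of cosines, in~\cite[Lemma~2]{CK}. To apply those results one must first identify the projection with such a step, which is the work that our proof avoids. Summing objective gaps with weights $\mu_k^{-1}$ is classical for the exact method, see~\cite{Guler,Bacak2013}. None of these results is assumed below.

In linear spaces, the hybrid method for convex minimization was also studied by Alvarez, Carrasco and Pichard~\cite{ACP}, and Humes and Silva~\cite{HS} analyzed inexact proximal methods as descent methods. We claim no new result in that setting. On Hadamard manifolds, Louzeiro, Serra and Vieira~\cite{LSV} recently proved convergence, again under $\sum_k\mu_k^{-2}=+\infty$, for a different hybrid method. It projects onto the sets $\{p:\langle v,\log_qp\rangle\le0\}$ and requires them to be convex.

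\section{Basic results about Hadamard manifolds}\label{sec:basics}

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for the distance of $\M$ and $\log_q$ for the inverse of the diffeomorphism $\exp_q\colon T_q\M\to\M$, so that $\|\log_qp\|=d(p,q)$. The geodesic segment from $z$ to $x$ is $\gamma_{zx}(s):=\exp_z(s\log_zx)$, $s\in[0,1]$. A function is \emph{convex} if it is convex along every such segment.

Bounded sequences in $\M$ have convergent subsequences, by the Hopf--Rinow theorem. Each function $d(\cdot,p)$ is convex~\cite[Proposition~II.2.2]{BH}. We also use the two standard forms of triangle comparison, see~\cite[Chapter~V, Proposition~4.5]{Sakai} and~\cite[Section~1.2]{Bacak2014}: for all $p,q,x,z\in\M$ and $s\in[0,1]$,
\begin{gather}
\|\log_qp-\log_qx\|\le d(p,x),\label{eq:log}\\
d^2(p,\gamma_{zx}(s))\le(1-s)\,d^2(p,z)+s\,d^2(p,x)-s(1-s)\,d^2(z,x).\label{eq:cat}
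\end{gather}

\section{The Busemann function and the B-subdifferential}\label{sec:busemann}

For $q\in\M$ and $v\in T_q\M$, the \emph{Busemann function} $B_{q,v}$ is
\[
B_{q,v}(p):=\lim_{t\to+\infty}\bigl(d(p,\exp_q(tv))-t\|v\|\bigr),\qquad p\in\M.
\]
The limit exists because, by the triangle inequality, the expression is nonincreasing in $t$ and at least $-d(p,q)$. Clearly $B_{q,v}(q)=0$. The next lemma contains all the other properties that we need.

\begin{lemma}\label{le:busemann}
The function $B_{q,-v}$ is convex and $1$-Lipschitz, and
\[
\|v\|\,B_{q,-v}(p)\ge\langle v,\log_qp\rangle,\qquad\forall p\in\M.
\]
\end{lemma}

\begin{proof}
Distance functions are convex and $1$-Lipschitz, and both properties survive the addition of constants and pointwise limits. By~\eqref{eq:log} and the Cauchy--Schwarz inequality,
\[
\|v\|\,d(p,\exp_q(-tv))\ge\|v\|\,\|\log_qp+tv\|\ge\langle v,\log_qp\rangle+t\|v\|^2.
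\]
Subtract $t\|v\|^2$ and let $t\to+\infty$.
\end{proof}

The algorithm uses the subgradients introduced in~\cite{GLLN,CK}, which we write in the notation of~\cite{DFLU}.

\begin{definition}\label{def:bsub}
The \emph{B-subdifferential} $\partial^bf(q)$ consists of the vectors $v\in T_q\M$ such that
\[
f(p)\ge f(q)+\|v\|\,B_{q,-v}(p),\qquad\forall p\in\M.
\]
\end{definition}

\section{Projection onto horospheres}\label{sec:projection}

The zero set of a Busemann function with $v\neq0$ is called a \emph{horosphere}. We estimate the effect of projecting onto it without locating the projection. The idea is that, to reach a point at depth $h$ below the zero set, one must first reach that set and then travel a further distance of at least $h$.

\begin{lemma}\label{le:projection}
Let $b\colon\M\to\R$ be convex and $1$-Lipschitz, and let $p,x\in\M$ satisfy $b(x)\le0\le b(p)$. If $z$ is a point of $\{b=0\}$ nearest to $p$, then
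\[
d^2(z,x)\le d^2(p,x)-b(p)^2+2\,b(p)\,b(x).
\]
\end{lemma}

\begin{proof}
Set $\delta:=d(p,z)$ and $h:=-b(x)\ge0$. For $s\in(0,1]$, let $y:=\gamma_{zx}(s)$. Convexity gives $b(y)\le-sh\le0$, so the geodesic segment from $p$ to $y$ contains a point $y'$ with $b(y')=0$. By the choice of $z$ and the Lipschitz property,
\[
d(p,y)=d(p,y')+d(y',y)\ge\delta+sh.
\]
Squaring and using~\eqref{eq:cat}, we find
\[
\delta^2+2s\delta h\le(1-s)\,\delta^2+s\,d^2(p,x)-s(1-s)\,d^2(z,x).
\]
Subtract $\delta^2$, divide by $s$ and let $s\to0$ to get $d^2(z,x)\le d^2(p,x)-\delta^2-2\delta h$. The lemma follows because $\delta\ge b(p)-b(z)=b(p)\ge0$.
\end{proof}

\section{The Busemann hybrid projection-proximal point algorithm}\label{sec:algorithm}

The method of~\cite{DFLU} reads as follows.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Fix $p_0\in\M$ and $\sigma\in[0,1)$, and let $k=0$.

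\item[Step 1.] Select $\mu_k>0$ and find $q_k\in\M$ and $v_k\in\partial^bf(q_k)$ for which the error $\varepsilon_k:=\mu_k\log_{q_k}p_k-v_k$ obeys
\begin{equation}\label{eq:error}
\|\varepsilon_k\|\le\sigma\max\{\mu_k\,d(q_k,p_k),\ \|v_k\|\}.
\end{equation}
If $v_k=0$ or $q_k=p_k$, \textbf{stop}.

\item[Step 2.] Let $p_{k+1}$ be a point of the horosphere $\{B_{q_k,-v_k}=0\}$ nearest to $p_k$.

\item[Step 3.] Increase $k$ by one and return to \textbf{Step~1}.
\end{description}
\end{footnotesize}
\caption{Busemann hybrid projection-proximal point algorithm~\cite{DFLU}}
\label{alg:bhppm}
\end{algorithm}

The horosphere in Step~2 is closed and contains $q_k$, so a nearest point exists. Its uniqueness plays no role. If $q_k=p_k$, then~\eqref{eq:error} forces $v_k=0$, and if $v_k=0$, then $q_k\in S^*$ by Definition~\ref{def:bsub}. As in~\cite{DFLU}, we therefore consider only runs that never stop. In particular, $v_k\ne0$ for all $k$.

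\subsection{Convergence analysis}

We measure both residuals of the $k$-th step by the single quantity
\[
r_k:=\max\{d(p_k,q_k),\ \|v_k\|/\mu_k\}.
\]
The main theorem of~\cite{DFLU} consists of items (i)--(iii) below, with the hypothesis $\sum_k\mu_k^{-2}=+\infty$ in (iii).

\begin{theorem}\label{th:main}
Let $\{p_k\}$, $\{q_k\}$ and $\{v_k\}$ be generated by Algorithm~\ref{alg:bhppm}. For every $p^*\in S^*$ and every $k\in\mathbb N$,
\begin{equation}\label{eq:descent}
d^2(p_{k+1},p^*)\le d^2(p_k,p^*)-(1-\sigma)^2r_k^2-\frac{2(1-\sigma)}{\mu_k}\bigl(f(q_k)-f^*\bigr).
\end{equation}
Consequently, the following statements hold.
\begin{enumerate}[(i)]
\item For every $p^*\in S^*$ and every $k\in\mathbb N$,
\[
d^2(p_{k+1},p^*)\le d^2(p_k,p^*)-\Bigl(\frac{1-\sigma}{1+\sigma}\Bigr)^2d^2(p_k,q_k).
\]
Moreover, $\{p_k\}$ is bounded and $d(p_k,q_k)\to0$.
\item If $\sum_k\mu_k^{-2}=+\infty$, then $\|v_k\|\to0$ along a subsequence.
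\item If $\sum_k\mu_k^{-1}=+\infty$, and in particular if $\sum_k\mu_k^{-2}=+\infty$, then $\{p_k\}$ converges to a point of $S^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and put $b:=B_{q_k,-v_k}$. Name the two vectors $\log_{q_k}p_k$ and $v_k/\mu_k$ as $u$ and $w$, in such an order that $\|u\|\ge\|w\|$. Then $\|u\|=r_k$, and~\eqref{eq:error} says that $\|u-w\|\le\sigma r_k$. By Lemma~\ref{le:busemann},
\begin{equation}\label{eq:inner}
\frac{\|v_k\|}{\mu_k}\,b(p_k)\ge\langle u,w\rangle=\|u\|^2-\langle u,u-w\rangle\ge(1-\sigma)\,r_k^2.
\end{equation}
Since $0<\|v_k\|/\mu_k\le r_k$, this gives the first of the bounds
\[
b(p_k)\ge(1-\sigma)\,r_k\ge(1-\sigma)\frac{\|v_k\|}{\mu_k},
\qquad
-b(p^*)\ge\frac{f(q_k)-f^*}{\|v_k\|}\ge0,
\]
and the second is Definition~\ref{def:bsub}. Inserting them in Lemma~\ref{le:projection}, with $p=p_k$, $z=p_{k+1}$ and $x=p^*$, we obtain~\eqref{eq:descent}. Summation over $k$ yields
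\begin{equation}\label{eq:sum}
(1-\sigma)^2\sum_{k=0}^{\infty}r_k^2+2(1-\sigma)\sum_{k=0}^{\infty}\frac{f(q_k)-f^*}{\mu_k}\le d^2(p_0,p^*),
\end{equation}
where all terms are nonnegative.

(i) The inequality follows from~\eqref{eq:descent}, since $r_k\ge d(p_k,q_k)$ and $1+\sigma\ge1$. It implies $d(p_k,p^*)\le d(p_0,p^*)$. By~\eqref{eq:sum}, $d(p_k,q_k)\le r_k\to0$.

(ii) By~\eqref{eq:sum}, $\sum_k\mu_k^{-2}\|v_k\|^2<+\infty$. Hence $\liminf_k\|v_k\|=0$.

(iii) By~\eqref{eq:sum}, $\liminf_kf(q_k)=f^*$. As $\{p_k\}$ is bounded, there is a subsequence along which $f(q_k)\to f^*$ and $p_k$ tends to some point $\bar p$. Along it $q_k\to\bar p$ too, by (i), so $\bar p\in S^*$ by lower semicontinuity. Now~\eqref{eq:descent} with $p^*=\bar p$ shows that $d(p_k,\bar p)$ is nonincreasing. Since it tends to zero along a subsequence, $p_k\to\bar p$.
\end{proof}

Iteration complexity bounds can be read off from~\eqref{eq:sum}.

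\begin{corollary}\label{cor:complexity}
Let $p^*\in S^*$ and $N\ge1$. Then
\[
\min_{0\le k<N}d(p_k,q_k)\le\frac{d(p_0,p^*)}{(1-\sigma)\sqrt N}.
\]
If $\mu_k\le\bar\mu$ for all $k$, then also
\[
\min_{0\le k<N}\|v_k\|\le\frac{\bar\mu\,d(p_0,p^*)}{(1-\sigma)\sqrt N},
\qquad
\min_{0\le k<N}f(q_k)-f^*\le\frac{\bar\mu\,d^2(p_0,p^*)}{2(1-\sigma)N}.
\]
\end{corollary}

\begin{proof}
Each series in~\eqref{eq:sum} is at least $N$ times the smallest of its first $N$ terms.
\end{proof}

\begin{remark}
The first two bounds appear in~\cite{DFLU} with an additional factor $1+\sigma$. The hypothesis of the second is printed there as $\mu_k\ge\bar\mu$, but the argument requires $\mu_k\le\bar\mu$.
\end{remark}

A familiar example shows that the condition in Theorem~\ref{th:main}(iii) cannot be weakened.

\begin{example}
Take $\M=\R$, $f(p)=p^2/2$, $p_0=1$ and $\varepsilon_k=0$ for all $k$. Then $v_k=q_k=p_k/(1+\mu_k^{-1})$, and the horosphere in Step~2 is $\{q_k\}$. Thus $p_N=\prod_{k<N}(1+\mu_k^{-1})^{-1}$, which tends to the minimizer $0$ if and only if $\sum_k\mu_k^{-1}=+\infty$.
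\end{example}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of~\cite{DFLU} follows from the single inequality~\eqref{eq:descent}, and Busemann functions enter its proof only through the three elementary properties in Lemma~\ref{le:busemann}. Since Lemma~\ref{le:projection} uses no geometric fact beyond~\eqref{eq:cat}, it holds with the same proof in every CAT(0) space. It may therefore be useful for the extension to Hadamard spaces proposed in~\cite{DFLU}, which we have not pursued here.

\begin{thebibliography}{99}

\bibitem{ACP}
F.~Alvarez, M.~Carrasco, and K.~Pichard.
Convergence of a hybrid projection-proximal point algorithm coupled with approximation methods in convex optimization.
\emph{Math. Oper. Res.}, 30(4):966--984, 2005.

\bibitem{Bacak2013}
M.~Ba\v{c}\'ak.
The proximal point algorithm in metric spaces.
\emph{Israel J. Math.}, 194:689--701, 2013.

\bibitem{Bacak2014}
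M.~Ba\v{c}\'ak.
\emph{Convex Analysis and Optimization in Hadamard Spaces}.
De Gruyter, Berlin, 2014.

\bibitem{BH}
M.~R. Bridson and A.~Haefliger.
\emph{Metric Spaces of Non-Positive Curvature}.
Springer, Berlin, 1999.

\bibitem{CK}
C.~Criscitiello and J.~Kim.
Horospherically convex optimization on Hadamard manifolds. Part~I: Analysis and algorithms.
arXiv:2505.16970, 2025.

\bibitem{DFLU}
R.~D\'iaz Mill\'an, O.~P. Ferreira, M.~S. Louzeiro, and J.~Ugon.
A Busemann hybrid projection-proximal point algorithm for optimization problems on Hadamard manifolds.
arXiv:2603.00005, 2026.

\bibitem{FO}
O.~P. Ferreira and P.~R. Oliveira.
Proximal point algorithm on Riemannian manifolds.
\emph{Optimization}, 51(2):257--270, 2002.

\bibitem{GLLN}
A.~Goodwin, A.~S. Lewis, G.~L\'opez-Acedo, and A.~Nicolae.
Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces.
arXiv:2412.06730, 2024; revised 2026.

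\bibitem{Guler}
O.~G\"uler.
On the convergence of the proximal point algorithm for convex minimization.
\emph{SIAM J. Control Optim.}, 29(2):403--419, 1991.

\bibitem{HS}
C.~Humes~Jr. and P.~J.~S. Silva.
Inexact proximal point algorithms and descent methods in optimization.
\emph{Optim. Eng.}, 6:257--271, 2005.

\bibitem{LLN}
A.~S. Lewis, G.~L\'opez-Acedo, and A.~Nicolae.
Horoballs and the subgradient method.
arXiv:2403.15749, 2024.

\bibitem{LSV}
M.~S. Louzeiro, R.~Serra, and S.~Vieira.
Inexact proximal method on Hadamard manifolds.
arXiv:2611.26873, 2026.

\bibitem{Martinet}
B.~Martinet.
R\'egularisation d'in\'equations variationnelles par approximations successives.
\emph{Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle}, 4:154--158, 1970.

\bibitem{Rockafellar}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM J. Control Optim.}, 14(5):877--898, 1976.

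\bibitem{Sakai}
T.~Sakai.
\emph{Riemannian Geometry}.
American Mathematical Society, Providence, RI, 1996.

\bibitem{SS1999}
M.~V. Solodov and B.~F. Svaiter.
A hybrid projection-proximal point algorithm.
\emph{J. Convex Anal.}, 6(1):59--70, 1999.

\bibitem{SS2000}
M.~V. Solodov and B.~F. Svaiter.
Forcing strong convergence of proximal point iterations in a Hilbert space.
\emph{Math. Program.}, 87:189--202, 2000.

\end{thebibliography}

\end{document}
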